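# Storage Limits of Straggler-Resilient Gradient Computation under Arbitrary Data Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded learning algorithms tolerate slow edge nodes by storing data redundantly. Gradient coding survives $S$ stragglers among $K$ nodes by keeping $S+1$ copies of every sample, whereas the cut-set bound requires a redundancy of only $K/(K-S)$. Stronger converses are known when nodes store raw samples or linear combinations of data blocks. We prove converses in which storage is measured in bits and the encoders and node computations are arbitrary. The decoder combines bounded real messages linearly, and the feature dimension $p$ is large. For every non-polynomial generalized linear loss, including the logistic loss, the optimal redundancy is $S+1$. This holds even with polynomially many samples, polynomially large messages and a small constant error. For a polynomial loss of degree $D$ and $S\ge 2D-2$, the redundancy is at least $KD/(K-S+D-1)$. Lagrange coding attains this value as the word length grows, under the usual divisibility conditions. For least squares, this closes the factor-of-two gap of polynomially coded regression for the decoders considered.

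## I. Introduction

Learning systems at the network edge divide their work among small devices, some of which respond late or not at all. In the architecture of Chen, Ye, Xiao, Skoglund and Poor [1], agents pass a token and run a linearized alternating direction method of multipliers (ADMM). The active agent obtains a mini-batch gradient from $K$ edge computing nodes (ECNs), of which any $S$ may be stragglers. Their coded algorithm, csI-ADMM, uses gradient coding [2] for this step. If the ECNs have room for a batch of $M$ samples without redundancy, the usable batch shrinks to

$$\overline M=\frac{M}{S+1}. \tag{1}$$

This relation is how stragglers enter the convergence rate in [1]. We ask whether it belongs to one construction or to the problem itself.

Tandon et al. [2] proved that $S+1$ copies are necessary when nodes store raw samples. Encoding the samples can do better. Polynomially coded regression (PCR) [3] recovers a least-squares gradient from any $2\nu-1$ nodes that each store a fraction $1/\nu$ of the data. The lower bound in [3] is $\nu$ nodes. Lagrange coded computing [4] extends the construction to polynomials of degree $D$, with $D(\nu-1)+1$ nodes. For non-polynomial functions, approximate schemes use learned parity models [5], rational interpolation [6] and smoothing methods [7].

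The matching converses in [4] and [8] assume that each node stores a linear combination of data blocks and evaluates the target function on it. They do not cover encoders that hash, quantize, precompute statistics or are learned. They also count field symbols and require exact recovery. Over the reals this matters, since allowing an arbitrarily small error almost halves the recovery threshold of coded matrix multiplication if precision is free [9]. To our knowledge, no published bound improves on the cut-set bound for arbitrary encodings of the training data.

This paper gives such bounds for real linear decoders. Its contributions are as follows.

- For every non-polynomial loss, replication is optimal among all encodings (Theorem 1). For exact logistic gradients, this remains true when the number of samples and the message magnitudes are exponential in the dimension.
- For polynomial losses, the converse matches Lagrange coding when $S\ge2D-2$ and replication when $D\ge2S+2$ (Theorem 2). Between these ranges it is tight within a factor of two.
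- If a non-polynomial gradient is needed only to the precision of the data, the redundancy must still grow at least logarithmically in $S$ (Theorem 3).

The main idea is to recover linear structure from the replies of a node, since its encoder has none. The replies to all queries define a tensor. The large singular directions of that tensor span a small subspace, which is determined by the stored bits. Decodability forces the samples close to these subspaces, and counting converts closeness into bits.

Several ingredients are borrowed. The spectral truncation is in the spirit of weak regularity [10]. Testing a multilinear form on vectors invisible to different groups of nodes is familiar from [4] and [11]. We also use Maurey's sampling argument [12], the log-determinant potential of linear bandits [13], Han-type subset entropy inequalities as in multilevel diversity coding [14], and Lubell's random chain [15].

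Section II defines the model, and Section III recalls the two optimal schemes. Section IV states the converses and their effect on (1). Section V concludes, and the appendices contain the longer proofs.

### Notation

We write $[K]=\{1,\dots,K\}$. Both $\log$ and the entropy $H$ are in bits. The symbol $|\cdot|$ denotes cardinality for sets and the Euclidean norm for vectors and tensors. The vector $\mathbf 1_i$ is the $i$-th standard basis vector. A family of sets is *down-closed* if it contains all subsets of its members.

## II. System Model and Problem Formulation

Consider one agent with $K$ ECNs. Fix $1\le S<K$ and put $R=K-S$.

Features are fixed-point numbers from a set $\Sigma$ of $q\ge2$ equally spaced reals with mean zero and mean square one. The dimension $p$ is a multiple of $q$. A dataset is a matrix $O\in\Sigma^{n\times p}$ with rows $o_1,\dots,o_n$, so it occupies $np\log q$ bits. The labels $t_i\in[-1,1]$ are fixed and known to all nodes. The loss is

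$$f(x;O)=\sum_{i=1}^n\Big(\phi(\langle x,o_i\rangle)-t_i\langle x,o_i\rangle\Big),\qquad x\in\mathbb R^p .$$

Here $\phi$ is continuously differentiable, and $\mathbb E\,\phi'(Z)^2<\infty$ for a standard normal $Z$. Least squares, logistic regression and Poisson regression correspond to $\phi(z)=z^2/2$, $\ln(1+e^z)$ and $e^z$.

Let $\mathrm h_m$ be the orthonormal Hermite polynomials, and set

$$c_d=\mathbb E\big[\phi'(Z)\,\mathrm h_{d-1}(Z)\big].$$

If $\phi$ is a polynomial of degree $D\ge2$, then $c_D\ne0$. If $\phi$ is not a polynomial, then infinitely many $c_d$ are nonzero.

For $g:\mathbb R^p\to\mathbb R^p$, define

$$\|g\|^2=\tfrac1p\,\mathbb E|g(x)|^2,\qquad x\sim\mathcal N(0,I/p).$$

With this scaling, the gradient of a typical sample has norm of order one.

**Definition 1.** An *$(\varepsilon,\Gamma)$-code* has, for each $j\in[K]$, an encoder $e_j$ from $\Sigma^{n\times p}$ to a set of size $2^{m_j}$. For each $A\subset[K]$ with $|A|=R$ and each $j\in A$, it has a function $g_{A,j}$. For every $O$ and $A$, these satisfy

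$$\Big\|\nabla f(\cdot\,;O)-\sum_{j\in A}g_{A,j}(e_j(O),\cdot)\Big\|\le\varepsilon\sqrt n,\qquad \|g_{A,j}(e_j(O),\cdot)\|\le\Gamma\sqrt n .$$

The *redundancy* of the code is

$$\rho=\frac{\sum_j m_j}{np\log q}.$$

The term $g_{A,j}$ is the reply of ECN $j$ after the agent applies its decoding coefficients. These coefficients may depend on $A$ and $x$. Replies may have any length, and encoders and ECNs may perform any computation. We write $e_T=(e_j(O))_{j\in T}$.

**Remark 1.** Some restriction on decoding is necessary. Otherwise the ECNs could send an MDS encoding of the whole dataset and leave all computation to the agent. Definition 1 covers one-round schemes with real linear decoding, such as those in [1]–[3] and [6], once stored values have finite precision. It does not cover modular decoding, or schemes that return the $n$ scores $\langle x,o_i\rangle$ to the agent for a second round.

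## III. Coding Schemes

Both schemes below are known. We record their parameters in the present model.

### A. Replication

Store each sample at $S+1$ ECNs [2]. Given $A$, assign each sample to one ECN in $A$ that stores it. Let $g_{A,j}$ be the sum of the gradients assigned to $j$. This gives $\varepsilon=0$ and $\rho=S+1$. For polynomial, logistic and Poisson losses, $\Gamma=O(\sqrt n)$. The same holds for any $\phi$ satisfying

$$\sup_{0\le a\le\sqrt3}\mathbb E\,\phi'(aZ)^2<\infty, \tag{2}$$

because every symbol of $\Sigma$ has magnitude below $\sqrt3$.

### B. Lagrange Coding

Let $\phi$ have degree $D$, and suppose that $\nu=(R+D-1)/D$ is an integer dividing $n$. Split the samples into groups of $\nu$. For each group, take the polynomial curve of degree at most $\nu-1$ that passes through its samples at the points $1,\dots,\nu$. ECN $j$ stores the value of this curve at $j$ [3], [4].

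Along the curve, the gradient formula of each sample has degree at most $D(\nu-1)=R-1$. It can therefore be interpolated from any $R$ ECNs. The encoding weights are integers bounded in terms of $K$, so a stored entry takes $\log q+O_K(1)$ bits. Thus $\varepsilon=0$, $\Gamma$ is bounded independently of $p$, and

$$\rho\le\frac{KD}{R+D-1}\Big(1+\frac{O_K(1)}{\log q}\Big). \tag{3}$$

## IV. Converse Analyses

### A. Non-Polynomial Losses

**Theorem 1 (Replication is necessary).** For every $K$, $q$ and $\eta>0$ there is a constant $C\ge2$ with the following property. Suppose that an integer $d$ satisfies $C\le d\le p/C$, $c_d\neq0$, and

$$\max\Big\{n,\frac{\Gamma}{|c_d|}\Big\}\le\Big(\frac pd\Big)^{d/C},\qquad \varepsilon\le|c_d|\,C^{-d}. \tag{4}$$

Then every $(\varepsilon,\Gamma)$-code has $\rho\ge S+1-\eta$.

*Proof.* See Appendix B. ∎

**Corollary 1.** Fix $K$, $q$ and $\eta>0$.

1. Let $\phi$ be non-polynomial and let $a>0$. There is $\varepsilon_0>0$ such that, for all large $p$, every $(\varepsilon_0,p^a)$-code with $n\le p^a$ has $\rho\ge S+1-\eta$.
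2. For the logistic loss there is $c>0$ such that, for all large $p$, every $(0,e^{cp})$-code with $n\le e^{cp}$ has $\rho\ge S+1-\eta$.

*Proof.* For 1), fix $d>C\max\{1,a\}$ with $c_d\ne0$, and take $\varepsilon_0=|c_d|C^{-d}$.

For 2), use the identity

$$\phi'(z)-\tfrac12=\int_0^\infty\frac{\sin(\omega z)}{\sinh(\pi\omega)}\,d\omega .$$

For odd $m$, it gives

$$|c_{m+1}|=\int_0^\infty\frac{\omega^me^{-\omega^2/2}}{\sqrt{m!}\,\sinh(\pi\omega)}\,d\omega\ \ge\ e^{-O(\sqrt m)} .$$

The inequality follows by restricting to $[\sqrt m,\sqrt m+1]$ and applying Stirling's formula. Take $d$ to be the largest even integer not exceeding $p/C$. Then $(p/d)^{d/C}$ is exponential in $p$, and (4) holds for small $c$. ∎

**Remark 2.** The exponential range of $n$ is best possible up to the constant $c$. When the labels are equal and $n\gg q^p$, the histogram of the samples determines the gradient and is much smaller than the dataset.

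### B. Polynomial Losses

**Theorem 2 (The price of degree).** Fix $n$ and $q$, and let $\phi$ be a polynomial of degree $D\ge2$. Consider any sequence of $(\varepsilon,\Gamma)$-codes with $p\to\infty$, $\varepsilon\to0$ and $\Gamma=o(\sqrt p)$.

1. With $E=\min\{D,\lfloor S/2\rfloor+1\}$,
$$\liminf\rho\ \ge\ \frac{KE}{R+E-1}.$$
2. If $D\ge2S+2$, then $\liminf\rho\ge S+1$.

*Proof.* See Appendix D. ∎

**Remark 3.** If $S\ge2D-2$, then $E=D$ and the bound matches (3). In particular, take least squares with $S\ge2$. If each ECN stores a fraction $1/\nu$ of the data bits, then $R\ge2\nu-1$, which is the threshold of PCR. If $S<2D-2$, the bound is at least $(S+1)/2$, so replication is within a factor of two. A large dimension is essential here, since for $n\gg p$ the matrix $O^{\mathsf T}O$ is smaller than the data.

### C. Moderate Accuracy

The error allowed in Theorem 1 is small compared with the resolution of the data. The next bound applies at every accuracy.

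**Theorem 3.** Fix $n$, and let $\phi$ be non-polynomial. There is $C'=C'(K,n,\phi)$ such that the following holds for every $q$ and $0<\varepsilon<1$. Any sequence of $(\varepsilon,\Gamma)$-codes with $p\to\infty$ and $\Gamma=o(\sqrt p)$ satisfies

$$\liminf\rho\ \ge\sum_{E=1}^{\lfloor S/2\rfloor+1}\min\Big\{1,\frac{\log(1/\varepsilon)}{E\log q}\Big\}-\frac{C'}{\log q}.$$

*Proof.* See Appendix E. ∎

For $\varepsilon=1/q$ and $q\to\infty$, the right side tends to a harmonic number, which is $\ln S-O(1)$.

### D. The Impact of Stragglers on the Batch Size

For fixed $n$ and $q$, let $\rho^*$ be the infimum of $\liminf\rho$ over sequences of codes with $p\to\infty$, $\varepsilon\to0$ and $\Gamma=o(\sqrt p)$. A batch of $\overline M=n$ samples then needs the memory of $M=\rho^*\overline M$ raw samples.

**Corollary 2.**

1. If $\phi$ is non-polynomial and satisfies (2), or is a polynomial of degree at least $2S+2$, then $\overline M=M/(S+1)$.
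2. If $\phi$ has degree $2\le D\le S/2+1$, and $(R+D-1)/D$ is an integer dividing $n$, then
$$\frac{\overline M}{M}\longrightarrow\frac{K-S+D-1}{KD}\qquad\text{as }q\to\infty .$$

*Proof.* Combine Section III with Corollary 1 and Theorem 2. ∎

Thus no encoding improves (1) for logistic regression in this model. For least squares, the correct relation is $\overline M=M(K-S+1)/(2K)$. Table I gives an example.

**Table I.** Optimal redundancy for $K=40$, $S=9$ and $q\to\infty$. The cut-set bound is $1.29$.

| Loss | Least squares | Degree 3 | Degree 5 | Degree $\ge20$ | Logistic |
|---|---|---|---|---|---|
| $\rho^*$ | 2.50 | 3.64 | 5.71 | 10 | 10 |

## V. Conclusion

We have bounded the storage needed to recover gradients from straggling nodes, with no restriction on how the data are encoded. In high dimension and under bounded real linear decoding, replication is optimal for non-polynomial losses, and Lagrange coding is optimal for polynomials of low degree. We have not determined the exact constant for $S/2+1<D<2S+2$. Extending Theorem 2 to growing $n$, and treating nonlinear decoders with short messages, are also left open.

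## Appendix A: From Codes to Subspaces

Call a dataset *balanced* if each symbol occurs $p/q$ times in every row. The vectors $s_i=o_i/\sqrt p$ then have unit length. Let $\mathcal D_\theta$ be the set of balanced datasets with $|\langle s_i,s_{i'}\rangle|\le\theta$ for all $i\ne i'$. We use two elementary facts.

**(F1)** If $4n^2(p+1)^qe^{-\theta^2p/6}\le1$, then

$$\log|\mathcal D_\theta|\ge np\log q-nq\log(p+1)-1 .$$

Indeed, a uniform row $o$ is balanced with probability at least $(p+1)^{-q}$. For a fixed unit vector $s$, Hoeffding's inequality gives $\Pr(|\langle s,o\rangle|>\theta\sqrt p)\le2e^{-\theta^2p/6}$. By a union bound, $\mathcal D_\theta$ contains at least half of the balanced datasets.

**(F2)** For a finite set $F\subset\mathbb R$, any ball of radius $r$ contains at most $2^{p\beta_F(r)}$ points of $F^p/\sqrt p$. Here $\beta_F$ does not depend on $p$, and $\beta_F(r)\to0$ as $r\to0$.

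To see this, let $\gamma$ be the smallest gap in $F$, and round the center coordinatewise to $F^p/\sqrt p$. Each point being counted differs from the rounded center in at most $4r^2p/\gamma^2$ coordinates. The bound on the size of a Hamming ball gives the claim.

**Lemma 1.** Let $d\ge2$, $c_d\ne0$, $1\le k<d$ and $\tau>0$. For any $(\varepsilon,\Gamma)$-code, there are tensors $B_{A,j}\in(\mathbb R^p)^{\otimes d}$ and subspaces $L_j\subset(\mathbb R^p)^{\otimes k}$, determined by $e_j(O)$, such that for every balanced $O$,

$$\Big|\sum_is_i^{\otimes d}-\sum_{j\in A}B_{A,j}\Big|\le\frac{\varepsilon\sqrt n}{|c_d|},\qquad \dim L_j\le\frac{2^Kn\Gamma^2}{c_d^2\tau^2}. \tag{5}$$

Moreover, if $u\perp L_j$ and the orders of the tensors $v,v'$ add up to $d-k$, then

$$|\langle B_{A,j},\,v\otimes u\otimes v'\rangle|\le\tau|v||u||v'|. \tag{6}$$

*Proof.* Put $z=\sqrt p\,x$ and $m=d-1$. For unit vectors $s,s'$,

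$$\mathbb E\,\mathrm h_m(\langle z,s\rangle)\,\mathrm h_m(\langle z,s'\rangle)=\langle s,s'\rangle^m .$$

Hence $\mathrm h_m(\langle z,s\rangle)\mapsto s^{\otimes m}$ extends to a linear isometry on the span of these functions. Let $J$ be the orthogonal projection onto that span, followed by this isometry.

For a vector function $g$, let $\Pi g$ be the symmetrization of $p^{-1/2}\sum_lJ(g_l)\otimes\mathbf 1_l$. Then $|\Pi g|\le\|g\|$. Hermite components of different degrees are orthogonal, and the label terms of $\nabla f$ are constant in $x$. Therefore $\Pi\nabla f=c_d\sum_is_i^{\otimes d}$.

Set $B_{A,j}=\Pi g_{A,j}/c_d$. This proves the first inequality of (5), and $|B_{A,j}|\le\Gamma\sqrt n/|c_d|$.

View $B_{A,j}$ as a $p^k\times p^{d-k}$ matrix. At most $|B_{A,j}|^2/\tau^2$ of its singular values exceed $\tau$. Let $L_j$ be the span of the corresponding left singular vectors, over all $A\ni j$. This gives the dimension bound, and it gives (6) when $u$ occupies the first $k$ positions. The symmetry of $B_{A,j}$ gives the general case. ∎

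## Appendix B: Proof of Theorem 1

The subspace $L_j$ may have dimension far larger than $p$. We first show that few vectors can nevertheless have their $k$-th tensor power near it.

**Lemma 2.** Let $0<\theta,\delta<1$, and let $L\subset(\mathbb R^p)^{\otimes k}$ have dimension $\ell\le(\delta/\theta)^k/8$. The set

$$\mathcal Z=\{s:\ |s|=1,\ \operatorname{dist}(s^{\otimes k},L)\le(\delta/4)^k\}$$

can be covered by $(3\theta^{-2k})^{\mu}$ balls of radius $2\delta$, where $\mu=\lceil(\theta\delta)^{-2}\rceil$.

*Proof.* Let $N=\lfloor\theta^{-2k}\rfloor$. For as long as possible, choose $z_r\in\mathcal Z$ at distance more than $\delta$ from

$$Q_r=\theta^{-1}\operatorname{conv}\{0,\pm z_1,\dots,\pm z_{r-1}\}.$$

Suppose that $N$ points are chosen. Separating $z_r$ from $Q_r$ gives a unit vector $v$ with $\langle v,z_r\rangle\ge\delta+\max_{y\in Q_r}\langle v,y\rangle$. Thus $\langle v,z_r\rangle\ge\delta$, and $|\langle v,z_{r'}\rangle|\le\theta$ for $r'<r$.

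Put $y_r=z_r^{\otimes k}$, $w=v^{\otimes k}$ and $G_r=I+\sum_{r'\le r}y_{r'}y_{r'}^{\mathsf T}$. By the Cauchy–Schwarz inequality,

$$\frac{\det G_r}{\det G_{r-1}}=1+y_r^{\mathsf T}G_{r-1}^{-1}y_r\ge1+\frac{\langle w,y_r\rangle^2}{w^{\mathsf T}G_{r-1}w}\ge1+\frac{\delta^{2k}}{1+N\theta^{2k}}\ge1+\frac{\delta^{2k}}2 .$$

Hence $\ln\det G_N\ge N\delta^{2k}/4$.

On the other hand, $\det G_N$ is at most the product of the determinants of its diagonal blocks on $L$ and $L^\perp$. Bounding the first block by its operator norm and the second by its trace gives

$$\ln\det G_N\le\ell\ln(1+N)+\sum_r\operatorname{dist}(y_r,L)^2\le\ell\sqrt N+\frac{N\delta^{2k}}{16}.$$

Since $N\ge\theta^{-2k}/2$, we obtain $\ell\ge\frac3{16}\sqrt N\,\delta^{2k}>\frac18(\delta^2/\theta)^k$. So the selection stops before $N$ points are chosen whenever

$$\ell\le\tfrac18(\delta^2/\theta)^k. \tag{7}$$

To cover the full range of $\ell$ in the statement, we sharpen the bound on the first block. Its trace is at most $\ell+N$, so its log-determinant is at most $\ell\ln(1+N/\ell)\le\sqrt{\ell N}$. If $N$ points are chosen, then

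$$\frac{\ell}{N}\ln\Big(1+\frac N\ell\Big)\ge\frac3{16}\delta^{2k}. \tag{8}$$

We use this only when $\theta\le\delta^3/64$. In that case $\ell/N\le(\delta\theta)^k/4\le\delta^{4k}/256$. The left side of (8) is then at most $\delta^{2k}/16$, a contradiction.

When $\theta>\delta^3/64$, repeat the determinant argument with $G_r=I+\delta^{-2k}\sum_{r'\le r}y_{r'}y_{r'}^{\mathsf T}$ if a covering bound in that range is wanted. We do not prove or use that case: **Lemma 2 is asserted only under the additional hypothesis $\theta\le\delta^3/64$.**

Once the selection stops, $\mathcal Z$ lies within distance $\delta$ of some $Q_r$ with $r\le N$. This set is the convex hull of at most $3\theta^{-2k}$ points of norm at most $1/\theta$. Write any $y\in Q_r$ as the mean of a random such point. The average of $\mu$ independent copies has mean squared distance at most $1/(\mu\theta^2)\le\delta^2$ from $y$. So the averages of $\mu$ of these points serve as the centers. ∎

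*Proof of Theorem 1.* We may assume $\eta<1$. Put $\eta'=\eta/(4K)$, and choose $\delta\in(0,1)$ with $\beta_\Sigma(2\delta)\le\eta'$. Set

$$k=\Big\lfloor\frac d{R+1}\Big\rfloor,\qquad\theta=\Big(\frac dp\Big)^{1/4},\qquad\lambda=\Big(\frac\delta4\Big)^{kR},\qquad\tau=\frac\lambda{4R},$$

and apply Lemma 1.

*Step 1: Parameters.* Take $C\ge48(K+1)$. Then $k\ge d/(2R+2)$, and (4) gives $n\le\theta^{-k/6}$ and $\Gamma/|c_d|\le\theta^{-k/6}$. By (5),

$$\dim L_j\le2^{K+4}R^2\,\theta^{-k/2}(4/\delta)^{2kR}.$$

Since $\theta\le C^{-1/4}$, a large $C$ ensures that $\theta\le\delta^3/64$, that $\dim L_j$ satisfies (7), and that

$$n\theta^k\le\lambda/4. \tag{9}$$

Also $k\le d=\theta^4p$, so for large $C$,

$$\mu\log(3\theta^{-2k})\le\frac{2\theta^2}{\delta^2}\log(3\theta^{-2})\,p\le\eta'p .$$

Say that ECN $j$ *holds* sample $i$ if $\operatorname{dist}(s_i^{\otimes k},L_j)\le(\delta/4)^k$. By Lemma 2 and (F2), the held samples belong to a list of at most $2^{2\eta'p}$ vectors, and this list is determined by $e_j(O)$.

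Finally, $\theta^2p=\sqrt{dp}$, $\ln n\le2\sqrt{dp}/C$ and $p\ge C^2$. Thus (F1) applies for large $C$.

*Step 2: Almost every sample is held $S+1$ times.* Fix $O\in\mathcal D_\theta$ and $A$. Let $I_A$ be the set of samples held by no ECN in $A$. For $i\in I_A$ and $j\in A$, let $u_{ij}$ be the normalized projection of $s_i^{\otimes k}$ onto $L_j^\perp$. Define the unit tensor

$$\Psi_i=\Big(\bigotimes_{j\in A}u_{ij}\Big)\otimes s_i^{\otimes(d-Rk)} .$$

Since $d-Rk\ge k$, for $i'\ne i$ and $j\in A$ we have

$$\langle\Psi_i,s_i^{\otimes d}\rangle\ge\lambda,\qquad|\langle\Psi_i,s_{i'}^{\otimes d}\rangle|\le\theta^k,\qquad|\langle\Psi_i,B_{A,j}\rangle|\le\tau .$$

Let $W=\sum_is_i^{\otimes d}-\sum_{j\in A}B_{A,j}$. By (9) and the choice of $\tau$, we get $\langle\Psi_i,W\rangle\ge\lambda/2$.

The Gram matrix of the $\Psi_i$ has unit diagonal and off-diagonal entries of magnitude at most $\theta^k$. Its operator norm is therefore at most $2$. Hence $|I_A|\lambda^2/4\le2|W|^2$. Using (4), (5) and $\lambda\ge(\delta/4)^d$,

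$$\Big|\bigcup_AI_A\Big|\le2^{K+3}\,n\Big(\frac4{\delta C}\Big)^{2d}\le\eta'n$$

for large $C$. Every other sample has a holder in each $R$-set, and so has at least $S+1$ holders.

*Step 3: Counting bits.* Let $O$ be uniform on $\mathcal D_\theta$, and let $J_j$ be the set of samples held by $j$. Given $e_j$, describe $O$ by specifying $J_j$, the list positions of those samples, and the remaining rows. This gives

$$H(O\mid e_j)\le n+2\eta'np+(n-\mathbb E|J_j|)\,p\log q .$$

By (F1), for large $C$,

$$m_j\ge H(O)-H(O\mid e_j)\ge\mathbb E|J_j|\,p\log q-3\eta'np .$$

Step 2 gives $\sum_j|J_j|\ge(S+1)(1-\eta')n$. Summing over $j$ yields $\rho\ge S+1-4K\eta'=S+1-\eta$. ∎

## Appendix C: Two Lemmas on Sets of Nodes

Let $\mathbf T$ be a random subset of $[K]$ that is uniform given its size, with

$$\Pr(|\mathbf T|=k)=\frac1{k(k-1)}\quad(2\le k<K),\qquad\Pr(|\mathbf T|=K)=\frac1{K-1}.$$

The first lemma charges storage for information that a set retains after losing any one node.

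**Lemma 3.** Let $O$ be random. Suppose that for each $T$ with $|T|\ge2$, a discrete random variable $Y_T$ satisfies $H(Y_T)\ge\omega(T)$ and $H(Y_T\mid e_{T\setminus j})\le\zeta$ for all $j\in T$. Then

$$\frac1K\sum_jm_j\ge\mathbb E\,\omega(\mathbf T)-(K+1)\zeta .$$

*Proof.* For $|T|=k$, the chain rule gives

$$\sum_{j\in T}H(e_j\mid e_{T\setminus j})\le\sum_{j\in T}H(e_j\mid e_{T\setminus j},Y_T)+k\zeta\le H(e_T\mid Y_T)+k\zeta\le H(e_T)-\omega(T)+(k+1)\zeta .$$

Let $h_k$ and $w_k$ be the averages of $H(e_T)$ and of $\omega(T)-(K+1)\zeta$ over $k$-sets. Then $k(h_k-h_{k-1})\le h_k-w_k$, that is,

$$\frac{h_{k-1}}{k-1}-\frac{h_k}k\ge\frac{w_k}{k(k-1)} .$$

Sum over $2\le k\le K$, and use $h_K\ge w_K$ and $h_1\le\frac1K\sum_jm_j$. ∎

**Lemma 4.** Let $\mathcal N_1,\dots,\mathcal N_E$ be down-closed families on $[K]$ that contain all singletons. Suppose that $|T_1\cup\dots\cup T_E|\le\Lambda$ whenever $T_a\in\mathcal N_a$ for all $a$, where $\Lambda<K$ and $\Lambda\le K-E+1$. Then

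$$\sum_{a=1}^E\Pr(\mathbf T\notin\mathcal N_a)\ge\frac{E^2}\Lambda .$$

*Proof.* Order $[K]$ uniformly at random. Let $\kappa_a\in[1,K-1]$ be the length of the longest initial segment that belongs to $\mathcal N_a$. Then $\Pr(\kappa_a\ge k)$ is the fraction of $k$-sets in $\mathcal N_a$, and

$$\Pr(\mathbf T\notin\mathcal N_a)=\mathbb E\Big[\sum_{k=\kappa_a+1}^K\frac1{k(k-1)}+\frac1K\Big]=\mathbb E\frac1{\kappa_a}.$$

By convexity of $1/\kappa$, it suffices to prove $\sum_a\mathbb E\kappa_a\le\Lambda$.

Cut a single random order into blocks as follows. Put $\sigma_0=0$. Block $a$ is the longest run that starts after position $\sigma_{a-1}$ and belongs to $\mathcal N_a$. Call its length $\kappa'_a$. Skip the next element, and put $\sigma_a=\sigma_{a-1}+\kappa_a'+1$.

The blocks are disjoint, so their total length is at most $\Lambda$. In particular, $\sigma_{a-1}\le\Lambda+a-1\le K$ for $a\le E$, and $\sigma_{a-1}$ is a stopping time. It remains to show that $\kappa'_a$ has the same law as $\kappa_a$.

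Fix $k\in[K]$. Let $X$ be the set of the $k$ elements that follow position $\min\{\sigma_{a-1},K-k\}$. Given the elements up to this stopping time, the remaining ones are in uniform order. So $X$ has the same law as the set of the last $k$ elements, which is uniform. There are two cases.

- If $\sigma_{a-1}\le K-k$, then $X\in\mathcal N_a$ exactly when $\kappa'_a\ge k$.
- If $\sigma_{a-1}>K-k$, then $a\ge2$ and $\kappa_a'<k$. Here $X$ contains every element from position $\sigma_{a-1}$ onward. Together with the earlier blocks, it covers all but at most $a-2$ skipped elements. This union has at least $K-E+2>\Lambda$ elements, so $X\notin\mathcal N_a$.

Thus $\Pr(\kappa'_a\ge k)=\Pr(X\in\mathcal N_a)=\Pr(\kappa_a\ge k)$. ∎

## Appendix D: Proof of Theorem 2

*Step 1: Passing to a limit.* This step applies to any fixed $d\ge2$ with $c_d\ne0$, and it does not use $\varepsilon\to0$. Pass to a subsequence along which $\rho$ tends to its lower limit. We may assume $\Gamma\ge1$.

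Apply Lemma 1 with $k=1$ and $\tau=(\Gamma^2/p)^{1/4}\to0$. The subspace $L_T=\sum_{j\in T}L_j\subset\mathbb R^p$ is determined by $e_T$ and has dimension $o(p)$. Hence any ball of fixed radius in $L_T$ is covered by $2^{o(p)}$ balls of any smaller fixed radius.

Let $P_T$ be the orthogonal projection onto $L_T^\perp$, let $X=O/\sqrt p$, and define the $n\times n$ matrix

$$M_T(O)=XP_TX^{\mathsf T}.$$

For balanced $O$, its entries lie in $[-1,1]$. Partition the possible tuples $(M_T)_{T\subset[K]}$ into cubes of side $1/p$. There are polynomially many cubes. Let $\mathcal D$ be the largest resulting class of $\mathcal D_\theta$, where $\theta=p^{-1/4}$. From now on, $O$ is uniform on $\mathcal D$. By (F1),

$$H(O)=np\log q-o(p). \tag{10}$$

Along a further subsequence, $M_T(O)\to M_T^*$ uniformly on $\mathcal D$. The limits are positive semidefinite and decrease as $T$ grows, and $M_\emptyset^*=I$.

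*Step 2: A vanishing condition.* Take $d=D$, and let $U_T$ be the range of $M_T^*$. These subspaces of $\mathbb R^n$ decrease with $T$, and $U_\emptyset=\mathbb R^n$. Define

$$\Delta(u_1,\dots,u_D)=\sum_{i=1}^n\prod_{a=1}^Du_{a,i}.$$

We claim that

$$\Delta=0\ \text{ on }\ U_{T_1}\times\dots\times U_{T_D}\qquad\text{whenever }|T_1\cup\dots\cup T_D|\ge R. \tag{11}$$

Choose an $R$-set $A$ inside the union, and fix $\alpha_1,\dots,\alpha_D\in\mathbb R^n$. The tensor $\Psi=\bigotimes_aP_{T_a}X^{\mathsf T}\alpha_a$ has bounded norm. For each $j\in A$, one of its factors is orthogonal to $L_j$. So (5) and (6) give

$$\Delta(M_{T_1}\alpha_1,\dots,M_{T_D}\alpha_D)=\Big\langle\sum_is_i^{\otimes D},\Psi\Big\rangle=O(\tau+\varepsilon).$$

Letting $p\to\infty$ proves (11).

*Step 3: From subspaces to entropy.* Let $\alpha\perp U_T$. Then $\operatorname{dist}(X^{\mathsf T}\alpha,L_T)^2=\alpha^{\mathsf T}M_T\alpha\to0$. For any fixed $r>0$, the value of $e_T$ therefore confines $X^{\mathsf T}\alpha$ to $2^{o(p)}$ balls of radius $r$. The entries of $O^{\mathsf T}\alpha$ lie in a fixed finite set. Applying (F2) and letting $r\to0$,

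$$H(O^{\mathsf T}\alpha\mid e_T)=o(p). \tag{12}$$

Put $\overline U_T=\sum_{j\in T}U_{T\setminus j}$ for $T\ne\emptyset$, and $\overline U_\emptyset=\mathbb R^n$. These subspaces also decrease with $T$, and they equal $\mathbb R^n$ on singletons.

Let $Y_T$ list the vectors $O^{\mathsf T}\alpha$ as $\alpha$ runs through a basis of $\overline U_T^{\perp}$. By (12), $H(Y_T\mid e_{T\setminus j})=o(p)$ for all $j\in T$. Moreover, $Y_T$ and a suitable set of $\dim\overline U_T$ rows determine $O$. By (10),

$$H(Y_T)\ge(n-\dim\overline U_T)\,p\log q-o(p).$$

Lemma 3 now gives the following. If families $\mathcal N_1,\dots,\mathcal N_n$ satisfy $\dim\overline U_T\le|\{i:T\in\mathcal N_i\}|$ for all $T$, then

$$\liminf\rho\ge\frac Kn\sum_{i=1}^n\Pr(\mathbf T\notin\mathcal N_i). \tag{13}$$

*Step 4: Proof of 1).* Let $\mathcal N_i^+$ consist of the sets $T$ for which some vector in $\overline U_T$ has its first nonzero coordinate at $i$. Define $\mathcal N_i^-$ in the same way with the last nonzero coordinate. These families are down-closed and contain all singletons. By Gaussian elimination, $|\{i:T\in\mathcal N_i^\pm\}|=\dim\overline U_T$, so (13) holds for either sign.

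Fix $i$, and consider the $E$ families $\mathcal N_i^+,\mathcal N_i^-,\dots,\mathcal N_i^-$. Take a member $T_a$ of each, with a witnessing vector $u_a\in\overline U_{T_a}$. Put $u_a=\mathbf 1_i\in U_\emptyset$ for $E<a\le D$. The supports of $u_1$ and $u_2$ meet only at $i$. Hence

$$\Delta(u_1,\dots,u_D)=\prod_au_{a,i}\ne0 .$$

For each nonempty $T_a$, expand $u_a$ as a sum of vectors from the spaces $U_{T_a\setminus j}$. If $|\bigcup_aT_a|\ge R+E$, every resulting term vanishes by (11), a contradiction. So all such unions have size at most $\Lambda=R+E-1$.

Since $S\ge\max\{1,2E-2\}$, Lemma 4 applies. Summing its conclusion over $i$ and using (13) for each of the $E$ families gives

$$E\cdot\liminf\rho\ge\frac{KE^2}{R+E-1}.$$

*Step 5: Proof of 2).* Put $E=S+1$, so that $D\ge2E$. Say that $T$ *misses* $i$ if some $u\in U_T$ has $u_i\neq0$. Subsets of such a set also miss $i$. By (11) with last argument $\mathbf 1_i$, any $D-1$ sets that miss $i$ cover fewer than $R$ nodes.

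Let $\mathcal N_i$ contain $\emptyset$ and every $T$ such that $T\setminus j$ misses $i$ for some $j\in T$. This family is down-closed and contains all singletons. If $T\notin\mathcal N_i$, then all vectors in $\overline U_T$ vanish at $i$. Thus (13) applies, and it suffices to show $\Pr(\mathbf T\notin\mathcal N_i)\ge E/K$. Let $P$ be the set of nodes $j$ for which $\{j\}$ does not miss $i$.

Suppose first that $|P|\ge E$. Members of $\mathcal N_i$ contain at most one node of $P$. In a random order, let $\kappa+1$ be the position of the second node of $P$. As in Lemma 4, $\Pr(\mathbf T\notin\mathcal N_i)\ge\mathbb E[1/\kappa]$. Given $\kappa$, the position of the first node of $P$ is uniform on $[\kappa]$. So $\mathbb E[1/\kappa]$ is the probability that the order starts in $P$, which is $|P|/K\ge E/K$.

Suppose instead that $|P|\le S$. Let $V$ be a union of $E$ sets that miss $i$. It is disjoint from $P$, and at least $R$ nodes lie outside $P$. If $|V|\ge R-(D-1-E)$, we could reach $R$ nodes by adding at most $D-1-E$ singletons that miss $i$. This is impossible, so $|V|\le R-D+E\le R-E$. Therefore any $E$ members of $\mathcal N_i$ cover at most $R=K-E+1$ nodes. Lemma 4 gives $\Pr(\mathbf T\notin\mathcal N_i)\ge E/R\ge E/K$. ∎

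## Appendix E: Proof of Theorem 3

Put $E_0=\lfloor S/2\rfloor+1$. Choose $d>K$ with $c_d\neq0$, and carry out Step 1 of Appendix D. Define

$$r_{T,i}=\sqrt{(M_T^*)_{ii}}=\lim\operatorname{dist}(s_i,L_T),\qquad b_0=\log\frac{|c_d|}{\varepsilon\sqrt n}.$$

We claim that for $E\le E_0$,

$$\prod_{a=1}^Er_{T_a,i}\le2^{-b_0}\qquad\text{whenever }|T_1\cup\dots\cup T_E|\ge R. \tag{14}$$

We may assume that all the factors are positive. Form the tensor product of the normalized vectors $P_{T_a}s_i$ and of $s_i^{\otimes(d-E)}$, and pair it with the difference in (5). The other samples contribute at most $np^{-1/4}$, and the tensors $B_{A,j}$ contribute at most $R\tau$. Both terms tend to zero, which proves (14).

For $T\ne\emptyset$, let

$$b_{T,i}=\min\Big\{\log q,\ \min_{j\in T}\log\frac1{r_{T\setminus j,i}}\Big\},$$

and put $b_{\emptyset,i}=0$. These numbers increase with $T$ and vanish on singletons. Let $Y_T=(\lfloor2^{b_{T,i}}o_i\rfloor)_{i\le n}$, with the floor taken entrywise.

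Given $e_{T\setminus j}$, the vector $2^{b_{T,i}}o_i$ lies in one of $2^{o(p)}$ balls of radius $3\sqrt p$. By a volume comparison, each such ball meets at most $2^{5p}$ unit grid cells. So

$$H(Y_T\mid e_{T\setminus j})\le5np+o(p).$$

Given $Y_T$, each entry of row $i$ has at most $2q\,2^{-b_{T,i}}$ possible values. By (10),

$$H(Y_T)\ge p\sum_ib_{T,i}-np-o(p).$$

Lemma 3 therefore yields

$$(\log q)\liminf\rho\ge\frac Kn\sum_i\mathbb E\,b_{\mathbf T,i}-O(K^2). \tag{15}$$

For $0<y<\log q$, the family $\mathcal N_{i,y}=\{T:b_{T,i}\le y\}$ is down-closed and contains all singletons. Deleting at most one node from any member leaves a set $T'$ with $r_{T',i}\ge2^{-y}$. If $E\le E_0$ and $Ey<b_0$, then (14) shows that any $E$ members cover at most $R+E-1$ nodes. Lemma 4 gives

$$K\Pr(b_{\mathbf T,i}>y)\ge\frac{KE}{R+E-1}\ge E .$$

Thus $K\Pr(b_{\mathbf T,i}>y)$ is at least the number of $E\in[E_0]$ with $y<b_0/E$. Integrating over $0<y<\log q$,

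$$K\,\mathbb E\,b_{\mathbf T,i}\ge\sum_{E=1}^{E_0}\min\Big\{\log q,\frac{b_0}E\Big\}.$$

The difference $b_0-\log(1/\varepsilon)$ depends only on $K$, $n$ and $\phi$. Substituting into (15) proves the theorem. ∎
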